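# Globally Convergent Observers for Inertial Navigation Using Adversarially Corrupted Landmark Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inertial navigation along bounded motions when an adversary replaces some landmark position measurements by arbitrary values. Only the time-averaged weight of the false data is limited, and landmarks may be seen one at a time. When the velocities are known and the correct data are exact, one $8\times8$ Riccati equation on the group $O(4,4)$ recovers the pose exponentially, from every initial condition and for every gain. It uses no outlier test and no search. It requires the false data to weigh uniformly less than half of the data from landmarks away from any one plane. We build on this equation a globally convergent hybrid observer for attitude, position and velocity. A second hybrid observer, which searches a finite set of resets, attains the exact limit for periodic viewing schedules and unbiased inertial sensors: half of the weight off any vertical line. With unknown bounded gyro and accelerometer biases and a short averaging window, the exact limit is half of the weight off any line.

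## I. Introduction

A vehicle without satellite positioning can find its attitude, position and velocity by combining an inertial measurement unit (IMU) with measurements of known landmarks. The invariant extended Kalman filter solves this problem locally [2]. Wang and Tayebi [1] obtained global exponential convergence, also with IMU biases, by resetting the estimate from a finite set of group elements. Later work covers intermittent measurements [3], wider classes of systems on groups [4] and unknown landmarks [5].

These guarantees take the landmark measurements to be correct. A camera, however, returns mismatched features, and its data can be spoofed. In the experiments of [1], mismatches are removed by a separate procedure that is not part of the stability analysis. The two goals conflict. A global observer must respond to large residuals, because its estimate may be wrong. A robust observer must ignore them, because the data may be wrong.

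Robust registration [6]–[8] estimates a fixed pose from a stored batch of correspondences. It can precede an observer if every frame has enough correct landmarks, but frame-by-frame use fails when frames are sparse or entirely false. Secure estimation gives sharp conditions for linear systems with a fixed set of attacked sensors [9], [10], and banks of observers for nonlinear systems [11]. Saturated innovations handle changing attack sets for linear systems [12]. We know of no global navigation observer with a guarantee against a time-averaged share of false data close to one half.

The contributions are as follows.

1. A continuous Riccati observer recovers the pose from known velocities, for every initial condition and gain (Theorem 1). For many equally weighted landmarks in general position, the admissible share of false data tends to $1/2$. The state has dimension 16 for any number of landmarks.
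2. For bounded motions, an unbiased IMU and periodic viewing schedules, we find exactly how much false data an observer can tolerate (Proposition 1 and Theorem 2).
3. For bounded motions, the Riccati observer extends to unknown velocity without any search (Theorem 3). For equally weighted landmarks in general position, it misses the limit by half a landmark.
4. Both designs extend to unknown bounded IMU biases if the averaging window is short (Theorem 4).

The normalization in the Riccati equation is that of Tyler's estimator [13] and is related to the conformal barycenter [16]. Methods of this type recover a subspace from corrupted data under general-position hypotheses [14], [15], which an adversary need not respect. The new step is to lift the measurements so that poses become maximal isotropic subspaces, and to confine the Riccati matrix to $O(4,4)$. A false measurement can then raise a Lyapunov function only as fast as an informative correct one lowers it. The lifting is a two-point version of the conformal model of Euclidean space [17]. We also use the finite reset set of [1] and the zooming technique of [18].

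Section II gives the model and the impossibility result. Sections III and IV treat unbiased and biased IMUs. Proofs are in the Appendix.

## II. Preliminary Material

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $x^\times$ satisfies $x^\times y=x\times y$, and $\psi(B)$ is defined by $\psi(B)^\times=(B-B^\top)/2$. Let $e_4=(0,0,0,1)^\top$.

The map $\operatorname{sat}$ projects an estimate onto a fixed Euclidean or Frobenius ball containing all possible true values. It is Lipschitz and does not increase the error.

### B. Kinematics and Measurements

The attitude $R\in SO(3)$, position $p$ and velocity $v$ obey

$$\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=g+Ra, \tag{1}$$

where $g\neq0$ is gravity and the IMU measures $\omega$ and $a$. A line or plane is *vertical* if it is parallel to $g$. With $\nu=R^\top v$, the pose $T=[R^\top,\,-R^\top p]\in\mathbb R^{3\times4}$ satisfies

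$$\dot T=-\omega^\times T-\nu e_4^\top. \tag{2}$$

There are $n$ known landmarks $p_i$. Put $r_i=(p_i^\top,1)^\top$. Landmark $i$ gives a measurement $y_i(t)$ with a known weight $k_i(t)\ge0$, which is zero while the landmark is not seen. We normalize $\sum_ik_i\le1$. There is an unknown set $\mathcal B(t)$ of *false* measurements, which are arbitrary. The others are *correct*:

$$\|y_i-Tr_i\|\le\varepsilon,\qquad i\notin\mathcal B(t). \tag{3}$$

All these signals are measurable. The *weight* of a set of measurements on an interval is the integral of the sum of their $k_i$.

**Assumption 1.** There are $\alpha\ge0$ and $\delta>0$ such that

$$\frac1\delta\int_t^{t+\delta}\sum_{i\in\mathcal B(\tau)}k_i(\tau)\,d\tau\le\alpha\qquad\text{for all }t\ge0. \tag{4}$$

**Assumption 2.** The signals $\omega$ and $a$ are continuous. The norms of $p,v,\omega,a$ and the $p_i$ are at most a known constant $\varrho>\|g\|$.

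**Definition 1.** The landmarks are *spread* with respect to a family $\mathcal S$ of lines or planes if there are $h,\mu>0$ such that

$$\frac1\delta\int_t^{t+\delta}\sum_{i:\ \operatorname{dist}(p_i,S)\ge h}k_i(\tau)\,d\tau\ge2\alpha+\mu\qquad\text{for all }t\ge0,\ S\in\mathcal S. \tag{5}$$

We use four families: vertical lines, all lines, vertical planes and all planes. If the weights are $\delta$-periodic with means $\bar k_i$, then (5) is equivalent to

$$\sum_{i:\ p_i\notin S}\bar k_i>2\alpha\qquad\text{for all }S\in\mathcal S.$$

Indeed, there are finitely many sets of landmarks. By compactness, a set that lies arbitrarily close to members of $\mathcal S$ is contained in one.

**Proposition 1.** *Let the weights be $\delta$-periodic. If the landmarks are not spread with respect to vertical lines, no estimator converges for all motions and measurements allowed by Assumptions 1 and 2, even with $\varepsilon=0$. If the accelerometer has an unknown constant bias with any positive bound, the same holds with all lines in place of vertical lines.*

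See Appendix A. The proof is the splitting argument of secure estimation [9], [10].

### C. Hybrid Framework

Our hybrid observers flow between the times $t_j=j\delta$ and may jump at these times. Their states are right-continuous. Their design uses $\alpha,\delta,h,\mu,\varrho$ and $\varepsilon$.

Each has two modules. A *velocity module* supplies bounded estimates $\hat\omega,\hat\nu$. A *pose module* supplies $\hat T\in\mathbb R^{3\times4}$ and carries a positive scale $s\in[s_\infty,1]$, with

$$\dot s=-\lambda(s-s_\infty). \tag{6}$$

A *restart* reinitializes the pose module and sets $s=1$. No other jump changes $s$. At time $t$, let $t_*$ be the time of the latest restart, or $0$ if there has been none. Put

$$e(t)=\|\hat T-T\|_F,\qquad E(t)=\sup_{0\le\tau\le t}\mathrm e^{-\lambda(t-\tau)}e(\tau).$$

Let $d(t)$ be a continuous upper bound for $\delta\|\hat\omega-\omega\|$, for $\delta\|\hat\nu-\nu\|$, and for the errors of the correct measurements given to the pose module. If the module uses an estimate of $R^\top g$, then $d$ also bounds its error.

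**Definition 2.** A pose module is *regular*, with constants $c\in(0,1]$ and $C\ge1$, if the following hold whenever $\lambda\delta\le c$.

- **(a)** $e\le C$ at all times.
- **(b)** Suppose there is a restart at $t'$, none in $(t',t'')$, and $d\le cs$ on $[t',t'')$. Then $e\le Cs$ on $[t',t'')$, and there is no restart at $t''$.
- **(c)** If $j\ge1$ and there is no restart at $t_j$, then $e(t)\le C\big(s(t)+\sup_{[t_{j-1},t]}d\big)$ for $t\in[t_j,t_{j+1})$.

**Lemma 1.** *Consider a regular pose module with $\lambda\delta\le c$ and $s_\infty=4\varepsilon/c\le1$. Suppose*

$$d(t)\le\varepsilon+K_0\mathrm e^{-\lambda t}+\gamma E(t),\qquad \gamma\le\frac{c}{16C}. \tag{7}$$

*Then a restart at a time $t'$ with $K_0\mathrm e^{-\lambda t'}\le c/4$ is the last one, and*

$$E(t)\le2C(3+8K_0)\mathrm e^{-\lambda(t-t_*)}+2C(s_\infty+\varepsilon).$$

See Appendix B.

Write $\hat T=[\hat Q,\hat\zeta]$. The outputs of the observer are a rotation $\hat R$ nearest to $\hat Q^\top$, the position $\hat p=-\hat R\hat\zeta$ and the velocity $\hat v=\hat R\hat\nu$.

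**Definition 3.** The observer *converges globally* if there are $\lambda,C',\varepsilon_0>0$ with the following property for $\varepsilon\le\varepsilon_0$. For every initial observer state there is a $K$ such that, for all admissible motions and measurements, the solution is complete, has at most $K$ restarts, and satisfies

$$\|\hat R-R\|+\|\hat p-p\|+\|\hat v-v\|\le K\mathrm e^{-\lambda(t-t_*)}+C'\varepsilon. \tag{8}$$

For $\varepsilon=0$, every error trajectory therefore tends to zero exponentially, although the false data persist.

## III. Observer Design Using an Unbiased IMU

### A. Continuous Riccati Observer for the Pose

Lift each measurement to $\mathbb R^8$, and define a symmetric matrix of signature $(4,4)$:

$$u_i=\begin{bmatrix}y_i\\ \tfrac12(\|p_i\|^2-\|y_i\|^2)\\ p_i\\ 1\end{bmatrix},\qquad
J=\begin{bmatrix}I_3&0&0&0\\0&0&0&1\\0&0&-I_3&0\\0&1&0&0\end{bmatrix}.$$

Then $J^2=I$ and $u_i^\top Ju_i=0$. Define also

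$$U=\begin{bmatrix}R^\top&-R^\top p\\ p^\top&-\tfrac12\|p\|^2\\ I_3&0\\0&1\end{bmatrix},\qquad
A(\omega,\nu)=\begin{bmatrix}-\omega^\times&0&0&-\nu\\ \nu^\top&0&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix}.$$

An exact measurement satisfies $u_i=Ur_i$. Direct computation gives

$$U^\top JU=0,\qquad \dot U=AU,\qquad JAJ=-A^\top. \tag{9}$$

The observer state lies in

$$\mathcal P=\{P=P^\top>0:\ P^{-1}=JPJ\}\subset O(4,4),$$

a manifold of dimension 16. With $\hat A=A(\hat\omega,\hat\nu)$, a gain $\kappa>0$ and a bounded $\sigma(t)\ge0$, consider

$$\dot P=\hat AP+P\hat A^\top-PJMJP+M,\qquad
M=\sigma I+\kappa\sum_{i=1}^nk_i\frac{u_iu_i^\top}{u_i^\top P^{-1}u_i}. \tag{10}$$

Partition $P$ into $4\times4$ blocks. The pose estimate is

$$\mathcal T(P)=[I_3,\,0]\,P_{12}P_{22}^{-1}. \tag{11}$$

**Lemma 2.**

*(i) If $\hat A$ is locally bounded and $P(0)\in\mathcal P$, the solution of (10) is complete and stays in $\mathcal P$.*

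*(ii) Let $U'\in\mathbb R^{8\times4}$ have lower block $I_4$, and let $T'$ be its first three rows. If $X'=\begin{bmatrix}T'\\ e_4^\top\end{bmatrix}$ is invertible, then for every $P\in\mathcal P$,*

$$\|\mathcal T(P)-T'\|\le\|X'^{-1}\|\,\|U'^\top P^{-1}U'\|.$$

See Appendix C. By (ii), the matrix $G=U^\top P^{-1}U$ controls the pose error.

**Theorem 1.** *Let Assumption 1 hold, and let the landmarks be spread with respect to all planes. Let $\varepsilon=\sigma=0$, and let $\hat\omega=\omega$ and $\hat\nu=\nu$ be measurable and locally bounded. For every $\kappa>0$ and $0<\lambda<\kappa\mu/4$ there is a $K$ such that, for every $P(0)\in\mathcal P$, every motion and all admissible false measurements,*

$$\|G(t)\|\le K\mathrm e^{-\lambda t}\|G(0)\|,\qquad \|\mathcal T(P(t))-T(t)\|\le(1+\|p(t)\|)\,\|G(t)\|.$$

*Proof.* See Appendix D.

**Remark 1.** This observer needs no knowledge of $\alpha,\delta,h$ or $\mu$. For $\hat A=0$ and $\sigma=0$, equation (10) is, up to a constant factor, the gradient flow on $\mathcal P$ of the geodesically convex cost $\sum_ik_i\log(u_i^\top P^{-1}u_i)$. The topological obstruction on $SO(3)$ does not apply, because $\mathcal T(P)$ is not required to be a pose during the transient.

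**Remark 2.** For one fixed measurement of unit weight, with $\hat A=0$ and $\sigma=0$, the time-one map of (10) is

$$P^+=P+\frac{(\mathrm e^\kappa-1)uu^\top-(1-\mathrm e^{-\kappa})PJuu^\top JP}{u^\top P^{-1}u}.$$

Theorem 1 thus covers sampled measurements processed by this rank-two update. One inserts a unit pause at each sample and reads (4) and (5) in the stretched time.

### B. Fixed-Gain Hybrid Observer Design

The linear velocity is now unknown. For the velocity module we take a body-frame filter of the type in [19], with gain $\ell>0$:

$$\begin{aligned}
\dot z_1&=-\omega^\times z_1-z_2+3\ell(\hat\zeta-z_1),\\
\dot z_2&=-\omega^\times z_2+z_3+a-3\ell^2(\hat\zeta-z_1),\\
\dot z_3&=-\omega^\times z_3-\ell^3(\hat\zeta-z_1).
\end{aligned}\tag{12}$$

Set $\hat\omega=\omega$ and $\hat\nu=\operatorname{sat}z_2$. The state $z_3$ estimates $R^\top g$.

The pose module $\mathcal H_1$ has a state $T_o\in SO(3)\times\mathbb R^3$, with

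$$\dot T_o=-\hat\omega^\times T_o-\hat\nu e_4^\top,\qquad \hat T=\operatorname{sat}T_o. \tag{13}$$

Fix a finite set $\mathbb Q\subset\mathbb R^6$ and put $s_j=s(t_j)$. On $[t_j,t_{j+1})$, form the candidates

$$T_q=T_oX(s_jq),\quad q\in\mathbb Q,\qquad X(\xi_1,\xi_2)=\begin{bmatrix}\exp(\xi_1^\times)&\xi_2\\0&1\end{bmatrix}.$$

Candidate $q$ is *accepted* at $t_{j+1}$ if it passes two tests.

- *Landmark test:* the measurements with $\|y_i-T_qr_i\|>s_j$ have weight at most $\alpha\delta$ on the window.
- *Gravity test:* $\|T_q(g^\top,0)^\top-z_3\|\le s_j$ at the end of the window.

If some candidate is accepted, set $T_o^+=T_q$ for any accepted $q$. Otherwise restart, with $T_o^+=[I_3,0]$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. If the landmarks are spread with respect to vertical lines, there is a finite $\mathbb Q$ for which $\mathcal H_1$ is regular. If they are spread with respect to all lines, this remains true without the gravity test. The constants depend only on $\varrho,g,h,\mu$, bounds on $\hat\omega,\hat\nu$, and an upper bound on $\delta$.*

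**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the landmarks be spread with respect to vertical lines. For all small $\ell>0$, with $\lambda=\min\{\ell/2,c/\delta\}$ and $s_\infty=4\varepsilon/c$, the observer formed by (12) and $\mathcal H_1$ converges globally.*

*Proof.* See Appendix E for both results.

By Proposition 1, for $\delta$-periodic weights the condition on vertical lines is necessary and sufficient.

### C. Variable-Gain Hybrid Observer Design

The module $\mathcal H_1$ needs one integrator for each point of a six-dimensional grid. The Riccati equation removes this search.

The pose module $\mathcal H_2$ runs (10) with

$$\kappa=1/\delta,\qquad \sigma=\theta s/\delta,\qquad \hat T=\operatorname{sat}\mathcal T(P). \tag{14}$$

It restarts at $t_{j+1}$, with $P^+=I$, if the measurements with $u_i^\top P^{-1}u_i>\Theta s$ have weight greater than $\alpha\delta$ on $[t_j,t_{j+1})$. This test needs one integrator and discards no measurement.

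**Lemma 4.** *Let Assumptions 1 and 2 hold, and let the landmarks be spread with respect to all planes. There are $\theta,\Theta>0$ for which $\mathcal H_2$ is regular. The constants have the same dependence as in Lemma 3.*

Gravity allows a weaker condition. Fix an integer $N\ge2/\mu$ and replace each measured pair $(p_i,y_i)$ by the $N$ pairs

$$(p_i+lg,\ y_i+lz_3),\qquad l=0,\dots,N-1, \tag{15}$$

each with weight $k_i/N$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the landmarks be spread with respect to vertical planes. Then $\theta$ and $\Theta$ can be chosen so that, for all small $\ell>0$, with $\lambda$ and $s_\infty$ as in Theorem 2, the observer formed by (12), (15) and $\mathcal H_2$ converges globally.*

*Proof.* See Appendix F for both results.

**Remark 3.** The constant $K_0$ in (7) can be computed from $\varrho$ and the initial observer state. One may force a restart at a time $t_j$ with $K_0\mathrm e^{-\lambda t_j}\le c/4$. By Lemma 1 there is no later restart, so the adversary cannot influence the final value of $t_*$ in (8).

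## IV. Observer Design Using a Biased IMU

Suppose the IMU gives $\omega_y=\omega+b_\omega$ and $a_y=a+b_a$, with unknown constant biases of norm at most $\varrho$. Only the velocity module must be replaced.

Put $R_m=\hat Q^\top$ and $p_m=-\hat Q^\top\hat\zeta$, and let a bar denote saturation. We use a high-gain observer [20] for $(R,\,Rb_\omega^\times,\,p,\,v,\,Rb_a)$:

$$\begin{aligned}
\dot Z_1&=R_m\omega_y^\times-Z_2+2\ell(R_m-Z_1),\\
\dot Z_2&=\Omega\bar Z_2-\ell^2(R_m-Z_1),\\
\dot z_1&=z_2+3\ell(p_m-z_1),\\
\dot z_2&=g+R_ma_y-z_3+3\ell^2(p_m-z_1),\\
\dot z_3&=\Omega\bar z_3-\ell^3(p_m-z_1),
\end{aligned}\tag{16}$$

where $\Omega=(R_m\omega_y^\times-\bar Z_2)R_m^\top$. Its outputs are

$$\hat b_\omega=\psi(\bar Z_1^\top\bar Z_2),\qquad \hat b_a=\bar Z_1^\top\bar z_3,\qquad \hat\omega=\omega_y-\hat b_\omega,\qquad \hat\nu=\bar Z_1^\top\bar z_2.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold. Combine (16) with either*

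*(i) $\mathcal H_1$ without the gravity test, the landmarks being spread with respect to all lines; or*

*(ii) $\mathcal H_2$ without (15), the landmarks being spread with respect to all planes.*

*There are $\ell,\delta^*>0$, depending only on $\varrho,g,h,\mu$, such that the observer converges globally whenever $\delta\le\delta^*$, with $\lambda=\min\{1,c/\delta\}$ and $s_\infty=4\varepsilon/c$. Both bias errors also obey the bound (8).*

*Proof.* See Appendix G.

If the weights are constant and the false weight is at most $\alpha$ at each instant, then (4) and (5) do not depend on $\delta$. The restriction on $\delta$ is then void.

**Remark 4.** Take $n\ge4$ landmarks with $k_i=1/n$, no four in a plane and no three in a vertical plane. Let $m=n\alpha$ bound the average number of false landmarks. The results give:

| IMU | Impossible | Finite reset set | Riccati equation |
|---|---|---|---|
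| Unbiased, any $\delta$ | $2m\ge n-1$ | $2m<n-1$ | $2m<n-2$ |
| Biased, $\delta\le\delta^*$ | $2m\ge n-2$ | $2m<n-2$ | $2m<n-3$ |

## V. Conclusions

Along bounded motions, global exponential convergence survives adversarial landmark data. For periodic schedules it survives up to the exact identifiability limit, provided the averaging window is short when the IMU is biased. A Riccati equation on $O(4,4)$ comes close to that limit without a search. It needs planes in place of lines because the lifting does not distinguish rotations from reflections.

The constants in the proofs are conservative, and no numerical evaluation is reported. Removing the loss due to reflections, and finding the longest admissible window for a biased IMU, remain open.

## Appendix

We write $x\lesssim y$ if $x\le C_0y$ for a constant $C_0$ with the dependence stated in Lemma 3.

All closed-loop flows are measurable in time and locally Lipschitz in the state. Unbounded false data cause no difficulty, since (10) depends only on $u_i/\|u_i\|$, which is a Lipschitz function of $y_i$. The saturations and Lemma 2 exclude finite escape. Hence solutions are complete.

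### A. Proof of Proposition 1

Let the landmarks off a line $L$ have mean weight at most $2\alpha$. Take $x_0\in L$ and a small rotation $R'\ne I$ about the direction of $L$. Consider two vehicles at rest, with attitudes and positions $(I,0)$ and $(R',x_0-R'x_0)$. They obtain the same measurements of landmarks on $L$.

Their apparent accelerations are $-g$ and $-R'^\top g$. These agree if $L$ is vertical. Otherwise give the second vehicle the small bias $R'^\top g-g$. In both cases the IMU readings agree.

Split $[0,\delta)$ into two intervals carrying equal weight off $L$, and repeat the split periodically. Report the first vehicle's measurements on the first interval and the second vehicle's on the other. These data satisfy (4)) for both vehicles, so no estimator converges for both. ∎

### B. Proof of Lemma 1

Suppose a restart occurs at $t'$ with $K_0\mathrm e^{-\lambda t'}\le c/4$. Until the next restart, (6) gives $s(t)\ge\mathrm e^{-\lambda(t-\tau)}s(\tau)$ for $t\ge\tau\ge t'$. By (a) and (7), $d(t')<c$.

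Let $t''>t'$ be the first time of a restart or of equality $d=cs$. By (a) and (b), $E\le Cs$ on $[t',t'')$, and there is no restart at $t''$. On this interval (7) gives

$$d\le\left(\tfrac14+\tfrac14+\tfrac1{16}\right)cs.$$

Continuity of $d$ excludes equality at $t''$. Hence $t''=\infty$.

Now fix $t_*$ and consider times before the next restart. Since $\mathrm e^{2\lambda\delta}<8$, we have $E(\tau)\le8E(t)$ for $t-2\delta\le\tau\le t$. For $t\ge t_*+\delta$, property (c) and (7) give

$$e(t)\le C(3+8K_0)\mathrm e^{-\lambda(t-t_*)}+C(s_\infty+\varepsilon)+\tfrac12E(t).$$

By (a), this also holds for all $t<t_*+\delta$. Multiply by $\mathrm e^{\lambda t}$, take the supremum over past times, and absorb the last term. ∎

### C. Proof of Lemma 2

(i) While $P>0$, its inverse $\Pi$ satisfies

$$\dot\Pi=-\hat A^\top\Pi-\Pi\hat A+JMJ-\Pi M\Pi. \tag{17}$$

Since $J\hat AJ=-\hat A^\top$, the matrices $J\Pi J$ and $P$ solve the same Riccati equation with the same function $M(t)$. They agree initially, so they agree throughout. In particular $\|\Pi\|=\|P\|$.

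The Cauchy–Schwarz inequality gives $uu^\top\le(u^\top P^{-1}u)P$, and therefore

$$\sigma I\le M\le\sigma I+\kappa P. \tag{18}$$

Evaluating (10) on a top eigenvector gives, almost everywhere,

$$\tfrac{d}{dt}\|P\|\le(2\|\hat A\|+\kappa)\|P\|+\sigma(1-\|P\|^2). \tag{19}$$

Thus $P$ and $P^{-1}$ are bounded on bounded intervals.

(ii) Let $G'=U'^\top P^{-1}U'$ and $\Sigma=P_{11}-P_{12}P_{22}^{-1}P_{21}$. For $b\in\mathbb R^4$, the first four entries of $JU'b$ form $X'b$. Completing the square gives

$$b^\top G'b=(JU'b)^\top P(JU'b)\ge(X'b)^\top\Sigma(X'b).$$

Hence $\|\Sigma\|\le\|X'^{-1}\|^2\|G'\|$.

Let $U_1'$ be the upper block of $U'$, and put $w=(U_1'-P_{12}P_{22}^{-1})b$. The block inverse formula gives $b^\top G'b\ge w^\top\Sigma^{-1}w$. So $\|w\|^2\le\|\Sigma\|\|G'\|\|b\|^2$. The first three entries of $w$ are $(T'-\mathcal T(P))b$, which proves the claim. ∎

### D. Proof of Theorem 1

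We prove an estimate that also allows perturbations. Let $s>0$ be any absolutely continuous function with $-\lambda\le\dot s/s\le0$. Define

$$\Phi=\log\det(I+G/s),$$

$$\chi=\frac{\sigma\|U\|_F^2}{s}+8\|P\|\|A-\hat A\|+4\kappa\|P\|\max_{i\notin\mathcal B,\ k_i>0}\|u_i-Ur_i\|,$$

where an empty maximum is zero. Note that $\|G\|\le s\,\mathrm e^\Phi$.

**Lemma 5.** *Let Assumption 1 hold, let $\|p_i\|\le\varrho$, and let the landmarks be spread with respect to all planes. Suppose that on $[t',t'')$, for constants $\mu'<\mu$ and $\beta$,*

$$4\lambda+\chi\le\kappa\mu',\qquad \kappa+\sigma\|P\|+2\|P\|\|A-\hat A\|\le\beta. \tag{20}$$

*Then $\Phi(t)\le\max\{\Phi(t'),\Phi^*\}+4\kappa\delta$ on $[t',t'')$, where $\Phi^*$ depends only on $\varrho,h,\mu-\mu'$ and $\beta\delta$.*

*Proof.* Put

$$W=\Pi^{1/2}U,\qquad w_i=\frac{\Pi^{1/2}u_i}{\|\Pi^{1/2}u_i\|},\qquad F=\Pi^{1/2}(A-\hat A)\Pi^{-1/2}.$$

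Then $G=W^\top W$ and $\|F\|\le\|P\|\|A-\hat A\|$. Taking square roots in $J\Pi J=\Pi^{-1}$ gives $\Pi^{1/2}J\Pi^{1/2}=J$. Hence $W^\top JW=0$, and (9) and (17) yield

$$\dot G=\sigma U^\top U+W^\top\Big[F+F^\top-\sigma\Pi+\kappa\sum_ik_i\big(Jw_iw_i^\top J-w_iw_i^\top\big)\Big]W. \tag{21}$$

In particular,

$$\dot G\ge-\beta G. \tag{22}$$

Let $\Lambda=W(sI+G)^{-1}W^\top$. Then $0\le\Lambda\le I$ and $\operatorname{tr}\Lambda\le4$, and

$$\dot\Phi=\operatorname{tr}\big((sI+G)^{-1}\dot G\big)-\frac{\dot s}{s}\operatorname{tr}\Lambda.$$

By (21), measurement $i$ contributes $\kappa k_i\varphi(w_i)$ to $\dot\Phi$, where

$$\varphi(w)=w^\top(J\Lambda J-\Lambda)w.$$

Since $\|J\Lambda J-\Lambda\|\le1$, the function $\varphi$ is at most $1$ and is $2$-Lipschitz on the unit sphere. This bounds the effect of any false measurement.

An exact measurement has the unit vector $\bar w_i=Wr_i/\|Wr_i\|$. Since $W^\top JW=0$, we have $\Lambda J\bar w_i=0$. Using $G(sI+G)^{-1}G\ge G-sI$, we obtain

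$$\varphi(\bar w_i)=-\frac{r_i^\top G(sI+G)^{-1}Gr_i}{r_i^\top Gr_i}\le-\pi_i,\qquad
\pi_i:=\max\Big\{0,\ 1-\frac{s\|r_i\|^2}{r_i^\top Gr_i}\Big\}.$$

For a correct measurement, $\|Ur_i\|\ge1$ gives $\|w_i-\bar w_i\|\le2\|P\|\|u_i-Ur_i\|$. Collecting terms,

$$\dot\Phi\le\kappa\Big(\sum_{i\in\mathcal B}k_i-\sum_{i\notin\mathcal B}k_i\pi_i\Big)+4\lambda+\chi. \tag{23}$$

Because $\mu\le1$, this implies $\dot\Phi\le2\kappa$.

Put $h'=\min\{1/2,\ h/(4+4\varrho)\}$ and choose $\Phi^*$ so that

$$\mathrm e^{-\beta\delta}(\mathrm e^{\Phi^*/4}-1)\,h'^2(\mu-\mu')\ge1+\varrho^2.$$

Suppose $\Phi(t)\ge\Phi^*$ and $t+\delta<t''$. Let $f=(f_0^\top,f_4)^\top$ be a unit top eigenvector of $G(t)$. By (22) and the monotonicity of $s$,

$$G(\tau)\ge\mathrm e^{-\beta\delta}(\mathrm e^{\Phi^*/4}-1)\,s(\tau)ff^\top,\qquad \tau\in[t,t+\delta].$$

There is a plane $S$ such that $|f^\top r_i|\ge h'$ whenever $\operatorname{dist}(p_i,S)\ge h$. If $\|f_0\|\ge1/(4+4\varrho)$, take $S=\{x:f_0^\top x+f_4=0\}$. Otherwise $|f^\top r_i|\ge1/2$ for every $i$, and any plane will do.

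The landmarks at distance at least $h$ from $S$ therefore have $\pi_i\ge1-(\mu-\mu')$ throughout the window. By (4) and (5), their correct measurements have weight at least $(\alpha+\mu)\delta$. The total weight is at most $\delta$, so (23) gives

$$\Phi(t+\delta)-\Phi(t)\le\kappa\delta\big[\alpha-(\alpha+\mu)+(\mu-\mu')+\mu'\big]=0.$$

By induction, $\Phi(t'+j\delta)\le\max\{\Phi(t'),\Phi^*\}+2\kappa\delta$. Between these times, $\Phi$ grows by at most $2\kappa\delta$. ∎

For Theorem 1, take $s(t)=\|G(0)\|\mathrm e^{-\lambda t}$, $\mu'=4\lambda/\kappa$ and $\beta=\kappa$. Then $\chi=0$ and $\Phi(0)\le4\log2$, so Lemma 5 gives the first bound. The second is Lemma 2(ii) with $U'=U$, for which $\|X'^{-1}\|\le1+\|p\|$. ∎

### E. Proofs of Lemma 3 and Theorem 2

Property (a) follows from the saturation.

Within a window each $T_q$ solves the differential equation in (13). Thus $\Delta=T_q-T$ satisfies

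$$\dot\Delta=-\hat\omega^\times\Delta-(\hat\omega-\omega)^\times T-(\hat\nu-\nu)e_4^\top. \tag{24}$$

The first term preserves norms. So within a window, $\|\Delta\|_F$ and each $\|\Delta r_i\|$ change by $\lesssim\sup d$. The same holds for $T_o-T$.

*Property (c).* Let $q$ be accepted at $t_{j+1}$, and put $D=\sup_{[t_j,t_{j+1}]}d$. Call a landmark *good* if at some time in the window it has a correct measurement with $k_i>0$ and $\|y_i-T_qr_i\|\le s_j$. By (24), good landmarks satisfy $\|\Delta r_i\|\lesssim s_j+D$ at the end of the window.

The measurements that are false or exceed the threshold have total weight at most $2\alpha\delta$. By (5), every $S\in\mathcal S$ therefore has a good landmark at distance at least $h$. Fix a good landmark $p^1$.

- For vertical lines, choose a good $p^2$ at horizontal distance at least $h$ from $p^1$. Put $f_1=p^2-p^1$ and $f_2=g$.
- For all lines, choose a good $p^2$ at distance at least $h$ from $p^1$, and a good $p^3$ at distance at least $h$ from the line through them. Put $f_1=p^2-p^1$ and $f_2=p^3-p^1$.

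In both cases $\|f_1\times f_2\|\ge\min\{h\|g\|,h^2\}$. The rotation blocks of $T_q$ and $T$ differ by $\lesssim s_j+D$ on $f_1$ and $f_2$, using the gravity test in the first case. Rotations preserve cross products, so the same holds on $f_1\times f_2$. This bounds the rotation error, and evaluation at $p^1$ bounds the translation error. Thus

$$\|T_o(t_{j+1})-T(t_{j+1})\|_F\le C_1(s_j+D), \tag{25}$$

with $C_1$ independent of $\mathbb Q$. Together with (24) and $\dot s/s\ge-1/\delta$, this proves (c).

*Property (b).* Choose $C_2\ge6C_1$ that also bounds $\|[I_3,0]-T\|_F$. Let $\mathbb Q$ be a finite $\eta$-net of the ball of radius $2C_2$ in $\mathbb R^6$. We show by induction that

$$\|T_o(t_j)-T(t_j)\|_F\le C_2s_j.$$

This holds at the restart. If it holds at $t_j$, write $T=T_oX(s_j\xi)$ with rotation angle at most $\pi$. Then

$$\|T-T_o\|_F=\|X(s_j\xi)-I\|_F\ge s_j\|\xi\|/2.$$

So some $q\in\mathbb Q$ lies within $\eta$ of $\xi$. By (24), this candidate has error $\lesssim(\eta+c)s_j$ throughout the window. For small $\eta$ and $c$, every correct measurement is within the threshold and the gravity test is passed. By (4), $q$ is accepted.

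Whichever accepted candidate is chosen, (25) bounds its error by $2C_1s_j\le C_2s_{j+1}$. This completes the induction. Equation (24) then gives $e\lesssim s$ within the windows. Lemma 3 is proved.

*Theorem 2.* Put $\zeta=-R^\top p$ and

$$x_1=R(z_1-\zeta),\qquad x_2=-R(z_2-\nu)/\ell,\qquad x_3=-(Rz_3-g)/\ell^2.$$

With $w=R(\hat\zeta-\zeta)$, equation (12) becomes

$$\dot x_1=\ell x_2+3\ell(w-x_1),\qquad \dot x_2=\ell x_3+3\ell(w-x_1),\qquad \dot x_3=\ell(w-x_1).$$

In the time $\ell t$, this is a fixed linear system with all eigenvalues equal to $-1$, and $\|w\|\le e$. For $\lambda\le\ell/2$ there is therefore an absolute constant $C_3$ such that

$$\|x(t)\|\le C_3\big(\mathrm e^{-\lambda t}\|x(0)\|+E(t)\big). \tag{26}$$

We may take $d=\varepsilon+(\delta\ell+\ell^2)\|x\|$. Since $\hat\nu$ is saturated, $c$ and $C$ do not depend on $\ell$. Hence (7) holds for small $\ell$, and Lemma 1 applies.

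Finally, $\|\hat R-R\|_F\le2e$, and the position and velocity errors are $\lesssim e+\|\hat\nu-\nu\|$. Lemma 1 and (26) give (8) and the bound on the number of restarts. ∎

### F. Proofs of Lemma 4 and Theorem 3

Property (a) follows from the saturation.

*Property (b).* Put $x=s\|P\|$ and $b=1+2\delta\sup\|\hat A\|$. Since $s\le1$ is nonincreasing between restarts, (19) gives

$$\delta\dot x\le bx+\theta(1-x^2).$$

At the restart $x=1$. Therefore $x\le\bar x:=1+b/\theta$.

While $d\le cs$, we have $\|A-\hat A\|\lesssim\kappa cs$, and correct measurements satisfy $\|u_i-Ur_i\|\lesssim cs$. Hence $\chi\lesssim\kappa(\theta+\bar xc)$. Choose $\theta$ small, and then $c$ small, so that $4\lambda+\chi\le\kappa\mu/2$ whenever $\lambda\delta\le c$. The second inequality of (20) holds with $\beta\delta\lesssim1$.

At the restart, $\Phi=\log\det(I+U^\top U)\lesssim1$. Lemma 5 gives $\|G\|\lesssim s$, and Lemma 2 gives $e\lesssim s$. Every correct measurement satisfies

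$$u_i^\top\Pi u_i\le2r_i^\top Gr_i+2\|P\|\|u_i-Ur_i\|^2\le\Theta s$$

for a constant $\Theta\lesssim1$, which we now fix. Only false measurements can exceed this threshold. By (4), there is no restart.

*Property (c).* Let $t\in[t_j,t_{j+1})$ and $D=\sup_{[t_{j-1},t]}d$. By (a), we may assume that $D$ is below a small fixed constant.

The weight count in Appendix E shows that every plane has, at distance at least $h$, a landmark with a correct measurement satisfying $u_i^\top\Pi u_i\le\Theta s$ during $[t_{j-1},t_j)$. Choose four such landmarks in turn, each at distance at least $h$ from a plane through the preceding ones. Their matrix $B=[r^1,\dots,r^4]$ has $|\det B|\ge h^3$, so $\|B^{-1}\|\lesssim1$.

Propagate the four lifted measurements from their times of observation to $t$ by $\dot u^l=\hat Au^l$. Their last four entries do not change. By (9) and Grönwall's inequality, $\|u^l-Ur^l\|\lesssim D$. By (17) and (18),

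$$\tfrac{d}{dt}\big(u^{l\top}\Pi u^l\big)\le\sigma\|u^l\|^2+\kappa\,u^{l\top}\Pi u^l.$$

Hence $u^{l\top}\Pi u^l\lesssim s(t)$ at time $t$.

The matrix $U'=[u^1,\dots,u^4]B^{-1}$ has lower block $I_4$ and satisfies

$$\|U'-U\|\lesssim D,\qquad \|U'^\top\Pi U'\|\lesssim s.$$

For small $D$, $\|X'^{-1}\|\lesssim1$. Lemma 2(ii) gives $e\lesssim s+D$. Lemma 4 is proved.

*Theorem 3.* Declare a pair in (15) false when the original pair is false. Then (4) still holds. Let $\varrho'=\varrho+N\|g\|$ and $\eta=\min\{1/2,\ h/(4\varrho')\}$. We check that the enlarged set is spread with respect to all planes. Consider $S=\{x:f^\top x=b\}$ with $\|f\|=1$.

Suppose first that $|f^\top g|\le\eta\|g\|$. Let $f_h$ be the horizontal part of $f$, so $\|f_h\|\ge1/2$. If $p_i$ is at distance at least $h$ from the vertical plane $\{x:f_h^\top x=b\}$, then all its copies are at distance at least $h/2-\eta\varrho'\ge h/4$ from $S$.

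Otherwise, at most one copy of each landmark is at distance less than $\eta\|g\|/2$ from $S$.

In both cases (5) holds with $\min\{h/4,\eta\|g\|/2\}$ in place of $h$ and $\mu/2$ in place of $\mu$. So Lemma 4 applies.

The correct pairs in (15) have errors at most $\varepsilon+N\|z_3-R^\top g\|$. With $x$ as in (26), take $d=\varepsilon+(\delta\ell+N\ell^2)\|x\|$. The proof ends as for Theorem 2. ∎

### G. Proof of Theorem 4

Put $B_\omega=Rb_\omega^\times$ and $B_a=Rb_a$. Then

$$\dot R=R\omega_y^\times-B_\omega,\quad \dot B_\omega=\dot RR^\top B_\omega,\quad \dot v=g+Ra_y-B_a,\quad \dot B_a=\dot RR^\top B_a.$$

Define the scaled error

$$x=\big(\ell(Z_1-R),\ B_\omega-Z_2,\ \ell^2(z_1-p),\ \ell(z_2-v),\ B_a-z_3\big).$$

Equation (16) gives $\dot x=\ell Hx+w$, where

$$Hx=(x_2-2x_1,\ -x_1,\ x_4-3x_3,\ x_5-3x_3,\ -x_3).$$

All eigenvalues of $H$ equal $-1$. Every factor in the nonlinear terms of (16) is bounded. Hence $\|w\|\le L\|x\|+C_\ell e$, with $L$ independent of $\ell$.

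A quadratic Lyapunov function for $H$ now shows that, for a large fixed $\ell$ and all $\lambda\le1$,

$$\|x(t)\|\le C_4\big(\mathrm e^{-\lambda t}\|x(0)\|+E(t)\big).$$

The errors of $\hat b_\omega,\hat b_a,\hat\omega$ and $\hat\nu$ are at most $C_5\|x\|$. The constants $\ell,C_4,C_5$ depend only on $\varrho$.

Take $d=\varepsilon+\delta C_5\|x\|$. By Lemma 3 or Lemma 4, the pose module is regular with the same constants $c,C$ for all $\delta\le1$. Thus (7) holds for

$$\delta\le\delta^*:=\min\Big\{1,\ \frac{c}{16CC_4C_5}\Big\}.$$

Lemma 1 and the bound on $x$ complete the proof. ∎

## References

[1] M. Wang and A. Tayebi, "Hybrid nonlinear observers for inertial navigation using landmark measurements," *IEEE Trans. Autom. Control*, vol. 65, 2020. arXiv:1906.04689.

[2] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Autom. Control*, vol. 62, 2017.

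[3] M. Wang and A. Tayebi, "Nonlinear state estimation for inertial navigation systems with intermittent measurements," *Automatica*, vol. 122, 2020. arXiv:2005.03765.

[4] C. Liu and Y. Shen, "Global observer design for a class of linear observed systems on groups," arXiv:2507.18493, 2025.

[5] A. Saha, P. van Goor and R. Banavar, "Synchronous observer design for landmark-inertial SLAM with intermittent GNSS measurements," arXiv:2604.05156, 2026.

[6] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Commun. ACM*, vol. 24, 1981.

[7] H. Yang, J. Shi and L. Carlone, "TEASER: Fast and certifiable point cloud registration," *IEEE Trans. Robot.*, vol. 37, 2021.

[8] L. Carlone, "Estimation contracts for outlier-robust geometric perception," *Found. Trends Robot.*, vol. 11, 2023.

[9] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

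[10] M. S. Chong, M. Wakaiki and J. P. Hespanha, "Observability of linear systems under adversarial attacks," *Proc. American Control Conf.*, 2015.

[11] M. S. Chong, H. Sandberg and J. P. Hespanha, "A secure state estimation algorithm for nonlinear systems under sensor attacks," *Proc. IEEE Conf. Decision and Control*, 2020.

[12] X. He, X. Ren, H. Sandberg and K. H. Johansson, "How to secure distributed filters under sensor attacks," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[13] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[14] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *Proc. Conf. Learning Theory*, 2013.

[15] T. Zhang, "Robust subspace recovery by Tyler's M-estimator," *Inf. Inference*, vol. 5, 2016.

[16] A. Douady and C. J. Earle, "Conformally natural extension of homeomorphisms of the circle," *Acta Math.*, vol. 157, 1986.

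[17] H. Li, D. Hestenes and A. Rockwood, "Generalized homogeneous coordinates for computational geometry," in *Geometric Computing with Clifford Algebras*, Springer, 2001.

[18] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[19] P. Batista, C. Silvestre and P. Oliveira, "Optimal position and velocity navigation filters for autonomous vehicles," *Automatica*, vol. 46, 2010.

[20] J.-P. Gauthier, H. Hammouri and S. Othman, "A simple observer for nonlinear systems: Applications to bioreactors," *IEEE Trans. Autom. Control*, vol. 37, 1992.
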